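# The Implicit Bias of Hyperbolic Representation Learning with Trained Encoders: A Max-Margin Tree Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space can represent every tree. We ask whether training finds a tree, and which one. We study gradient flow on a piecewise polynomial encoder, such as a deep ReLU network, followed by the exponential map and an exponentially tailed loss on hyperbolic distances. We obtain three main results. First, once the data are separated strongly enough, the loss decays as $t^{-1+o(1)}$, and the distances divided by $\log t$ approach the set of tree metrics of margin one. Second, for homogeneous encoders that are regular at the limit, the limit is a KKT point of a *max-margin problem over trees*. Third, consider free embeddings of any tree in any dimension $n\ge2$, trained only to rank neighbors above non-neighbors. Every trajectory that passes below a fixed loss level recovers the tree *isometrically* up to scale, with loss $O(1/t)$. On a binary tree of depth $D$ at unit temperature, Riemannian gradient flow cannot achieve an exponent better than $1/(2D-1)$. Our main tool is an approximate Euler identity for hyperbolic distances, proved by resolution of singularities.

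## 1 Introduction

For Euclidean classifiers, **implicit bias** has a precise description: after fitting the data, gradient flow tends to a stationary point of a max-margin problem [2, 3, 4, 5]. **Hyperbolic representation learning** lacks such a description. Its motivation is that trees embed in the hyperbolic plane with arbitrarily small distortion [6]. Those embeddings are constructed by hand, whereas practical ones are trained [8].

Li, Kuno, Mukuta, Yang and Harada [1] began a theory of implicit bias in this setting. Their aim was to explain ***boundary saturation***, the growth of radii, and ***near-boundary clustering***, the concentration of directions. In their model the prototypes are fixed and each embedding moves independently. They leave open the joint training of embeddings, prototypes and an encoder.

Our central question is: *when all points are trained together, what geometry does gradient flow select?*

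The Euclidean theory rests on Euler's identity $\langle\nabla f,\theta\rangle\approx kf$, which fails here at leading order. Two points at radius $r$ and angle $e^{-r/2}$ are at distance about $r$, but the derivative of this distance under scaling is about $2r$. The reason is that a hierarchy is stored in exponentially small angles. To enlarge it, one must multiply the radii and also raise these angles to a power. We show that every piecewise polynomial encoder can perform this motion, without overparametrization and at asymptotically no extra cost.

**Contributions.**

- We prove that the trained representation escapes at rate $\log t$ and becomes a tree (Theorem 6.1). Boundary saturation and near-boundary clustering follow, with rates (Corollary 6.2).
- We identify the implicit bias as a max-margin problem whose variables include the edge lengths of a tree (Theorem 6.3).
- We prove that neighbor ranking recovers every hierarchy isometrically (Theorem 6.5), and that Riemannian gradient flow is polynomially slower on deep hierarchies (Proposition 6.6).

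## 2 Related Work

For **implicit bias**, margin maximization was proved for linear models by Soudry et al. [2] and for homogeneous networks by Lyu and Li [3]. Ji and Telgarsky [4] proved directional convergence. The closest general result is that of Cai et al. [5], for near-homogeneous networks under a strong separability condition. It requires a lower order Euler defect and polynomially bounded gradients. The example above violates both. We take the normalized margin and the form of the separability condition from these papers. Our finite length argument adapts those of Kurdyka [16] and of [4].

For **hyperbolic representation learning**, the closest work is [1]. Constructive tree embeddings appear in [6, 7]. Mishne et al. [9] report better tree embeddings when points are trained in the tangent space, as they are here, and analyze single steps in finite precision. Hirai and Sakabe [11] describe divergent flows of convex functions on Hadamard manifolds, but our losses are not convex. Alvarado [12] obtains ultrametrics from collapsing angles in a forward pass with varying curvature, rather than from training. Resolution of singularities was brought to learning theory by Watanabe [15], for Bayesian asymptotics.

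## 3 Hyperbolic Space and Rooted Trees

We use the hyperboloid model of $\mathbb H^n$, $n\ge2$, with origin $o$. For $v=r\xi$ with $r\ge0$ and $\|\xi\|=1$, we have $\exp_o(v)=(\cosh r,\sinh r\,\xi)$. When $r=0$, the direction $\xi$ is arbitrary.

Given $x_i=\exp_o(r_i\xi_i)$ for $i\in[N]$, and $x_0=o$, put
$$d_{ij}=d(x_i,x_j),\qquad \sigma_{ij}=\tfrac14\|\xi_i-\xi_j\|^2,\qquad (i|j)=\tfrac12(r_i+r_j-d_{ij}).$$
The law of cosines reads
$$\sinh^2\tfrac{d_{ij}}2=\sinh^2\tfrac{r_i-r_j}2+\sigma_{ij}\sinh r_i\sinh r_j. \tag{1}$$
Equivalently, $\cosh d_{ij}=(1-\sigma_{ij})\cosh(r_i-r_j)+\sigma_{ij}\cosh(r_i+r_j)$. Hence
$$\sigma_{ij}e^{r_i+r_j}\le2e^{d_{ij}},\qquad\text{and so}\qquad\|\xi_i-\xi_j\|\le3e^{-(i|j)}. \tag{2}$$

For $S\subseteq[N]$, let $\chi_S(i,j)$ be $1$ if exactly one of $i,j$ lies in $S$, and $0$ otherwise. A *shape* is a family $\mathcal S$ of nonempty subsets of $[N]$, any two of which are nested or disjoint. A *rooted tree metric* on $\{0,\dots,N\}$ is
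$$T=\sum_{S\in\mathcal S}\ell_S\chi_S,\qquad\ell_S>0.$$
This is the path distance in a weighted tree rooted at $0$, where $S$ is the set of labels below an edge of length $\ell_S$. Labels may coincide or sit at interior vertices. The *depth* of $i$ is $T(0,i)$.

There are finitely many shapes, so rooted tree metrics form a closed cone. By Gromov's tree approximation [13, §6.1], for any $x_0,\dots,x_N\in\mathbb H^n$ there is such a $T$ with $|T(i,j)-d_{ij}|\le C_N$, where $C_N$ depends only on $N$.

## 4 Hyperbolic Comparison Loss

### 4.1 Encoder Setup

The points, which may be samples, prototypes or graph vertices, are $x_i=\exp_o(F_i(\theta))$, where $F:\mathbb R^P\to(\mathbb R^n)^N$.

**(A1)** ***The map $F$ is continuous, and there are finitely many polynomial maps $Q^b$ of degree at most $k\ge1$ such that, at every $\theta$, $F(\theta)$ equals some $Q^b(\theta)$.***

This includes ReLU networks with biases, convolutions, pooling and skip connections. The case $F=\mathrm{id}$ is that of *free embeddings*.

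Such an $F$ is semialgebraic and locally Lipschitz. Along each ray it eventually equals a single $Q^b$, and the maps $s^{-k}F(s\,\cdot)$, $s\ge1$, are equi-Lipschitz on bounded sets. They therefore converge locally uniformly, as $s\to\infty$, to a map $F^\infty$.

### 4.2 Losses and Gradient Flow

Fix finitely many *margins* $m_a=\sum_{1\le i<j\le N}c_{a,ij}d_{ij}$, and let $L=\Psi(m)$. A typical margin is $\beta(d_{il}-d_{ij})$, with inverse temperature $\beta>0$. Write
$$u=-\log L,\qquad\pi_a=\partial u/\partial m_a.$$

**(A2)** ***The function $\Psi$ is positive, $C^1$ and definable in the real exponential field. For some constant $C$, whenever $u\ge C$,***
$$|u-\min_am_a|\le C,\qquad0\le\pi_a\le Ce^{u-m_a},\qquad\Big|\sum_a\pi_a-1\Big|\le Ce^{-u}.$$

This holds for positive combinations of the cross-entropy, exponential and sum-of-softplus templates, the standard PERM losses of [10, 1]. It implies $\sum_a\pi_am_a=u+O(1)$ for large $u$.

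A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\partial L(\theta)$ almost everywhere. Here $\partial$ denotes the Clarke subdifferential or Jacobian. When distances and $u$ are viewed as functions of the outputs $v=F(\theta)$, we write them as $D_{ij}(v)$ and $U(v)$.

## 5 Asymptotic Homogeneity of Hyperbolic Distances

### 5.1 The Approximate Euler Identity

**Lemma 5.1 (Approximate Euler identity).** *Under (A1), there are $C>0$ and $\delta\in(0,\frac12]$ with the following property. For every $\theta$ with $R=\|\theta\|\ge C$, there is a vector $W$ with $\|W\|\le CR^{1-\delta}$ such that*
$$|\langle g,\theta+W\rangle-k\,d_{ij}(\theta)|\le CR^{k-\delta}\qquad\text{for all }i,j\in[N]\text{ and all }g\in\partial d_{ij}(\theta).$$

*Proof sketch.* After resolution of singularities, all the $\sigma_{ij}$ are monomials in common coordinates, up to nonvanishing factors. Raising the tiny coordinates to a power then rescales all $\log\sigma_{ij}$ at once, and barely moves $\theta$. See Appendix B.1.

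### 5.2 Stretching One Edge

**Lemma 5.2 (Edge stretching).** *Let $v\in(\mathbb R^n)^N$, $i_0\in S\subseteq[N]$ and $b\ge\tau\ge4$. Suppose that $(i|i_0)\ge b$ for $i\in S$, and $(j|i_0)\le b-\tau$ for $j\in[N]\setminus S$. Then there is $V\in(\mathbb R^n)^N$, vanishing outside $S$, such that*
$$\|V_i-\xi_{i_0}\|\le3r_ie^{-\tau}\quad(i\in S),\qquad|\langle h,V\rangle-\chi_S(i,j)|\le Ce^{-\tau}$$
*for all $i,j\in[N]$ and $h\in\partial D_{ij}(v)$. The constant $C$ is absolute.*

*Proof sketch.* Translate the points of $S$ along the geodesic through $o$ and $x_{i_0}$. See Appendix B.2.

## 6 Radial and Angular Behavior

### 6.1 Escape to a Tree

**Theorem 6.1 (Escape to a tree).** *Under (A1) and (A2), there are $C_0,\delta>0$, depending only on the encoder and the loss, such that the following holds. If a gradient flow satisfies*
$$-\log L(\theta(t_0))>C_0(1+\|\theta(t_0)\|)^{k-\delta} \tag{3}$$
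*at some time $t_0$, then as $t\to\infty$:*

**(a) Loss.** $\;t^{-1-o(1)}\le L\le O\big(t^{-1}(\log t)^{2/k-2}\big)$.

**(b) Parameters.** $\;\theta(t)/(\log t)^{1/k}$ *converges to some $\theta^*\ne0$.*

**(c) Geometry.** *The matrix $(d_{ij}(t)/\log t)$ is bounded. Each of its limit points $T$ is a rooted tree metric with depths $\rho_i=\|F_i^\infty(\theta^*)\|$ and with $\min_am_a(T)=1$.*

*If $F$ is linear and surjective and $k=1$, then (3) can be replaced by $L(\theta(t_0))<L_0$, for a constant $L_0>0$.*

*Proof sketch.* Lemma 5.1 shows that the normalized margin $u/\|\theta\|^k$ increases up to an integrable error. Its total increase controls the motion of $\theta/\|\theta\|$. See Appendix C.1.

We call the limit points in (c) *limit trees*. Condition (3) is also necessary for (a) and (b) to hold together.

Consider now classification with cross-entropy. Some of the points are trained prototypes $w_c$, and the margins are $\beta(d(x_i,w_c)-d(x_i,w_{y_i}))$ for $c\ne y_i$. Condition (3) is satisfiable whenever $F$ is homogeneous of degree $k$ and some $\theta_0$ sends each sample to its prototype, with the prototypes nonzero and in distinct directions. Indeed, by (2) it then holds near $s\theta_0$ for large $s$.

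**Corollary 6.2 (Boundary saturation and clustering).** *In this classification setting, assume (3). For every class $y$, with at most one exception, and every sample $i$ of that class,*
$$\min(r_i,r_{w_y})\ge\Big(\frac1{2\beta}-o(1)\Big)\log t,\qquad\|\xi_i-\xi_{w_y}\|\le t^{-1/(2\beta)+o(1)}.$$

*Proof.* For all but at most one $y$, there is $c\ne y$ with $\rho_{w_c}\le\rho_{w_y}$. By Theorem 6.1(c) and the triangle inequality,
$$(\beta^{-1}-o(1))\log t\le d(x_i,w_c)-d(x_i,w_y)\le r_{w_c}-r_{w_y}+2(i|w_y).$$
So $(i|w_y)\ge(\frac1{2\beta}-o(1))\log t$. Now use $(i|w_y)\le\min(r_i,r_{w_y})$ and (2). $\square$

### 6.2 Max-Margin Trees

Suppose that $F$ is positively homogeneous of degree $k$, and let $T$ be a limit tree of shape $\mathcal S$. Group the labels of positive depth by the direction of $F_i(\theta^*)$, and let $c(i)$ be the group of $i$. By (2), each $S\in\mathcal S$ lies in one group. The *max-margin tree problem* is
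$$\min_{\theta,\ \ell\ge0,\ \|\omega_c\|=1}\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad m_a\Big(\sum_{S\in\mathcal S}\ell_S\chi_S\Big)\ge1,\qquad F_i(\theta)=\Big(\sum_{S\ni i}\ell_S\Big)\omega_{c(i)}. \tag{P}$$
For a label of depth zero, the last constraint reads $F_i(\theta)=0$. Thus margins are measured in a tree, while the encoder pays only for producing the depths along common rays.

The limit $\theta^*$, the edge lengths of $T$ and the limit directions $\omega_c$ form a feasible point. Its KKT conditions ask for $J\in\partial F(\theta^*)$, $\zeta\in(\mathbb R^n)^N$ and $\lambda\ge0$, with $\lambda_a=0$ whenever $m_a(T)>1$, such that for every $S\in\mathcal S$ and every group $c$,
$$J^\top\zeta=\theta^*,\qquad\sum_{i\in S}\langle\zeta_i,\omega_{c(i)}\rangle=\sum_a\lambda_am_a(\chi_S),\qquad\sum_{c(i)=c}\rho_i\zeta_i\in\mathbb R\omega_c. \tag{4}$$

**(A3)** ***(i) Either $F$ is $C^1$ near $\theta^*$, or $T(i,j)>0$ for all pairs in the loss. (ii) For each $J\in\partial F(\theta^*)$, the system (4) with its first two right-hand sides set to zero has only the solution $\zeta=0$.***

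Part (ii) is the usual linear independence condition for the equality constraints. It holds if every $J\in\partial F(\theta^*)$ is surjective. Both parts are automatic for linear surjective $F$.

**Theorem 6.3 (Convergence to a max-margin tree).** *In the setting of Theorem 6.1, let $F$ be positively homogeneous of degree $k$. There is a set $E\subset(1,\infty)$ with $\int_Edu/u<\infty$ such that the following holds. Call a limit tree* typical *if it is a limit along times with $u(t)\notin E$. Then every typical limit tree that satisfies (A3) gives a KKT point of (P).*

*Proof sketch.* Outside $E$, the gradient aligns with $\theta$. Testing it against edge stretchings and against rotations of a group gives (4). See Appendix C.2.

The set $E$ has density zero, so typical limit trees exist.

**Corollary 6.4 (Free embeddings).** *If $F=\mathrm{id}$, then every typical limit tree minimizes $\sum_iT(0,i)^2$ among all nonnegative edge lengths on its shape for which all margins are at least one.*

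*Proof.* Here $\zeta=\theta^*$, so (4) gives $\sum_{i\in S}\rho_i=\sum_a\lambda_am_a(\chi_S)$. These are the KKT conditions of the stated problem, which is convex. $\square$

### 6.3 Recovery of a Hierarchy

Let $\mathcal G$ be a tree with vertex set $[N]$, $N\ge3$, and graph distance $d_{\mathcal G}$. Applied to the edges of $\mathcal G$, the softmax ranking loss of Nickel and Kiela [8] takes the form
$$L_{\mathcal G}=\sum_i\sum_{j\sim i}\log\Big(1+\sum_{l\ne i,\ l\not\sim i}e^{-\beta(d_{il}-d_{ij})}\Big).$$
It contains no target distances. By Sarkar's construction [6], its infimum is zero for every $n\ge2$.

**Theorem 6.5 (Isometric recovery).** *For every $\mathcal G$, $\beta>0$ and $n\ge2$, there is $L_0>0$ such that every gradient flow on free embeddings that reaches $L_{\mathcal G}<L_0$ satisfies*
$$L_{\mathcal G}=O(1/t),\qquad\frac{d_{ij}(t)}{\log t}\longrightarrow\frac{d_{\mathcal G}(i,j)}\beta\quad\text{for all }i,j\in[N].$$
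*In particular, the distortion of the embedding tends to one.*

*Proof sketch.* Every tree of margin one can be shortened to $\beta^{-1}\mathcal G$, and Corollary 6.4 leaves nothing to shorten. See Appendix C.3.

The parametrization matters. Say that $\mathcal G$ *contains an H of size $h\ge1$* if it has distinct vertices $a,b$, two paths of length $h$ from $a$ and two from $b$, such that these four paths and the path from $a$ to $b$ are edge-disjoint. A complete binary tree of depth $D\ge2$ contains an H of size $D-1$.

**Proposition 6.6 (Riemannian flow is slower).** *If $\mathcal G$ contains an H of size $h$, then every Riemannian gradient flow of $L_{\mathcal G}$ on $(\mathbb H^n)^N$ satisfies*
$$\limsup_{t\to\infty}\frac{\log L_{\mathcal G}}{\log t}\ge-\frac\beta{\beta+2h}.$$

*Proof sketch.* The crossbar of the H must grow without bound, but the Riemannian gradient of its length is $O(L_{\mathcal G}^{h/\beta})$. See Appendix C.4.

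## 7 Conclusions

Training through the exponential map maximizes a margin measured in a tree. Radii record the depths of the points, and the rates at which angles collapse record the depths of their common ancestors. Boundary saturation and near-boundary clustering are therefore two parts of one limit. For free embeddings trained by neighbor ranking, that limit is the true hierarchy.

## A Limitations and Standard Tools

### A.1 Limitations

As in [3, 4, 5], the results describe training after separation. They concern continuous time and exact arithmetic. The loss is very steep in the angles, so we make no claim about fixed step sizes.

Optimality is relative to the shape of the limit tree, which may depend on the initialization. The depths always converge, but we prove uniqueness of the whole limit tree only in Theorem 6.5.

For classification, (3) requires prototypes of the same degree as the features. Examples are class means, a second tower of equal depth, or free prototypes with a linear encoder. Free prototypes with an encoder of degree $k\ge2$ are not covered.

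### A.2 Standard Tools

**(T1) Clarke calculus** [17, Ch. 2; 18, Ch. 4]. For locally Lipschitz $f$,
$$\partial(f\circ F)(\theta)\subseteq\operatorname{conv}\{J^\top h:J\in\partial F(\theta),\ h\in\partial f(F(\theta))\}.$$
The convex hull is unnecessary if either map is $C^1$ near the relevant point. Under (A1),
$$\partial F(\theta)\subseteq\operatorname{conv}\{DQ^b(\theta):Q^b(\theta)=F(\theta)\}.$$
Also $\partial u\subseteq\sum_a\pi_a\sum_{i<j}c_{a,ij}\,\partial d_{ij}$, and likewise for $U$ and $D_{ij}$.

The function $D_{ij}$ is smooth where $v_i\ne v_j$. Where $v_i=v_j$, limits of its gradients have opposite components in the slots $i$ and $j$. So there $\langle h,V\rangle=0$ whenever $h\in\partial D_{ij}(v)$ and $V_i=V_j$.

**(T2) Definability.** The real exponential field is o-minimal [20]. Hence definable families of nonempty sets have definable selections, and a definable function on $(0,1)$ is $C^1$ and monotone near $0$ [21]. The function $u$ and the graph of $\partial u$ are definable. Along any absolutely continuous curve, for almost every $s$,
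$$(u\circ\theta)'(s)=\langle g,\theta'(s)\rangle\quad\text{for all }g\in\partial u(\theta(s)),$$
by [19, Theorem 5.8].

**(T3) Resolution of singularities** (Hironaka; see [14, Theorem 0.1 and Corollary 4.9]). Given a compact semialgebraic set $Z$ and finitely many polynomials, there are a compact real analytic manifold $M$ and an analytic map from $M$ onto $Z$ with the following property. Each point of $M$ is the center of analytic coordinates in which every pulled-back polynomial is either identically zero or a monomial times a *unit*, that is, a nonvanishing analytic function.

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

**Lemma B.1.** *Regard $d$ as a function of $(r_1,r_2,\sigma)\in[0,\infty)^2\times[0,1]$ through (1). Wherever $d>0$, we have $|\partial_{r_1}d|,\ |\partial_{r_2}d|,\ |\sigma\partial_\sigma d|\le1$ and*
$$\mathcal Ed:=r_1\partial_{r_1}d+r_2\partial_{r_2}d+\sigma\log\sigma\,\partial_\sigma d=d+O(1),$$
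*with an absolute implied constant and the convention $0\log0=0$.*

*Proof.* The radial bounds follow from the triangle inequality. Put
$$\Delta=|r_1-r_2|,\qquad A=\sinh^2\tfrac\Delta2,\qquad B=\sigma\sinh r_1\sinh r_2,$$
so that $A+B=\sinh^2\frac d2$. Let $w_1=A/(A+B)$ and $w_2=B/(A+B)$. Differentiating (1) gives $\sigma\partial_\sigma d=w_2\tanh\frac d2\le1$, and $\mathcal Ed=K\tanh\frac d2$, where
$$K=w_1\Delta\coth\tfrac\Delta2+w_2(\log\sigma+r_1\coth r_1+r_2\coth r_2).$$
Terms of weight zero are omitted.

We use $x\le x\coth x\le x+1$. From $\Delta\le d$ and (2) we get $K\le d+3$. From $\Delta\ge\log A$ and $\log\sigma+r_1+r_2\ge\log B$ we get
$$K\ge w_1\log A+w_2\log B\ge\log(A+B)-\log2=2\log\sinh\tfrac d2-\log2.$$
After multiplication by $\tanh\frac d2$, both bounds equal $d+O(1)$ uniformly in $d>0$. $\square$

**Step 1: monomial coordinates.** Let $Z$ be the closure of the set of
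$$(z,\varphi,\tilde r,\xi)\in(0,1]\times\mathbb S^{P-1}\times[0,\infty)^N\times(\mathbb S^{n-1})^N$$
such that $z^kF_i(\varphi/z)=\tilde r_i\xi_i$ for all $i$. The set $Z$ is compact and semialgebraic. By continuity of $F$, all its points with $z>0$ satisfy these equations. Apply (T3) to $Z$ and the polynomials
$$z,\qquad\sigma_{ij},\qquad\|\tilde r_i\xi_i-\tilde r_j\xi_j\|^2,\qquad\|z^kQ^b(\varphi/z)-(\tilde r_i\xi_i)_i\|^2. \tag{5}$$
Choose finitely many charts such that the monomial forms hold near the closed cube $\|y\|_\infty\le1$, and the cubes $\|y\|_\infty<\frac12$ cover $M$. All constants below are uniform over these charts. Choose $\delta\in(0,\frac12]$ such that $1/\delta$ bounds the degree of the monomial of $z$ in every chart where $z\not\equiv0$.

**Step 2: the curve.** Given $\theta$, take a point of $Z$ with $z=1/R$ and $\varphi=\theta/R$, and a preimage $y$ in one of the smaller cubes. There $z=\text{unit}\cdot\prod_ly_l^{a_l}$. For large $R$, some $a_l$ is positive. Among those indices, let $l_0$ minimize $|y_l|$. Then
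$$|y_{l_0}|\le CR^{-\delta},\qquad|y_l|\ge1/(CR)\ \text{ whenever }a_l>0.$$
Call $l$ *tiny* if $|y_l|\le R^{-2}$. For large $R$, tiny indices have $a_l=0$. For $s$ near $0$, define
$$y_{l_0}(s)=y_{l_0}e^{-s/a_{l_0}},\qquad y_l(s)=y_l|y_l|^{ks}\quad\text{for tiny }l\text{ with }y_l\ne0,$$
and keep the other coordinates constant. Vanishing coordinates stay zero. Hence any function in (5) that vanishes at $y$ vanishes along the whole curve.

Primes now denote derivatives at $s=0$. We have $y'=O(R^{-\delta})$. So $\varphi$, the $\tilde r_i$ and the logarithms of the absolute values of the units have derivatives $O(R^{-\delta})$. In particular, $(\log z)'=-1+O(R^{-\delta})$. For $\theta(s)=\varphi/z$ and $r_i(s)=z^{-k}\tilde r_i$, this gives
$$\theta'=\theta+W,\qquad\|W\|=O(R^{1-\delta}),\qquad r_i'=kr_i+O(R^{k-\delta}).$$
If $\sigma_{ij}=\text{unit}\cdot\prod_ly_l^{e_l}$ is nonzero at $y$, then
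$$(\log\sigma_{ij})'=k\sum_{l\text{ tiny}}e_l\log|y_l|+O(1)=k\log\sigma_{ij}+O(\log R).$$
Otherwise $\sigma_{ij}$ stays zero. So if $d_{ij}>0$, Lemma B.1 gives
$$d_{ij}'=k\,d_{ij}+O(R^{k-\delta}). \tag{6}$$
If $d_{ij}=0$, the third function in (5) stays zero. Then $v_i(s)=v_j(s)$, and (6) is trivial.

**Step 3: subgradients.** If $Q^b(\theta)=F(\theta)$, the last function in (5) stays zero, so $Q^b=F$ along the curve. By (T1), $J\theta'=v'$ for every $J\in\partial F(\theta)$. Again by (T1), $\langle h,v'\rangle=d_{ij}'$ for every $h\in\partial D_{ij}(v)$, including when $v_i=v_j$. Hence $\langle g,\theta+W\rangle=d_{ij}'$ for every $g\in\partial d_{ij}(\theta)$, and (6) finishes the proof. $\square$

### B.2 Proof of Lemma 5.2

Rotate so that $\xi_{i_0}=e_1$. For a point $x$ of the hyperboloid, let $x^\pm$ be its time coordinate plus or minus its first space coordinate, and let $x_\perp$ collect the other coordinates. Then $x^+x^-=1+\|x_\perp\|^2$.

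Apply the isometries $x^\pm\mapsto e^{\pm s}x^\pm$ to the points of $S$, and let $V$ be the resulting velocity of $v$ at $s=0$. Differentiating $(\cosh r,\sinh r\,\xi)$ gives
$$V_i=e_1+(r_i\coth r_i-1)\big(e_1-\langle e_1,\xi_i\rangle\xi_i\big)\qquad(i\in S).$$
Thus $\|V_i-e_1\|\le r_i\|\xi_i-e_1\|\le3r_ie^{-b}$ by (2). If $\chi_S(i,j)=0$, the distance $d_{ij}$ is unchanged, and $\langle h,V\rangle=0$ by (T1).

Now let $x=x_i$ with $i\in S$, and $y=x_j$ with $j\notin S$. Write $r_*=r_{i_0}\ge b$. Every point $w$ satisfies
$$2\cosh d(w,x_{i_0})=w^-e^{r_*}+w^+e^{-r_*}.$$
Taking $w=x$ gives $x^-\le2e^{r_i-2b}$, and so $x^+=2\cosh r_i-x^-\ge e^{r_i}/2$. Taking $w=y$ and using $y^+\le e^{r_j}$ gives
$$y^-\ge e^{r_j}\big(e^{-2(b-\tau)}-e^{-2b}\big)\ge\tfrac12e^{r_j-2(b-\tau)}.$$
Therefore $\varepsilon^2:=x^-y^+/(x^+y^-)\le8e^{-2\tau}$.

Put $A=x^+y^-/2$. Then $2A\varepsilon=\sqrt{x^+x^-y^+y^-}\ge\max(1,\|x_\perp\|\|y_\perp\|)$. Consequently $A\ge1/(2\varepsilon)$ and
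$$\cosh d_{ij}=A(1+\varepsilon^2)-\langle x_\perp,y_\perp\rangle=A(1+O(\varepsilon)),\qquad(\cosh d_{ij})'=A(1-\varepsilon^2).$$
It follows that $d_{ij}>0$ and $d_{ij}'=1+O(\varepsilon)$. $\square$

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

For $g\in\partial u(\theta)$, write
$$R=\|\theta\|,\qquad\varphi=\theta/R,\qquad p=\langle g,\theta\rangle,\qquad q=R\|g_\perp\|,$$
where $g_\perp$ is the component of $g$ orthogonal to $\theta$. Thus $R^2\|g\|^2=p^2+q^2$. By Lemma 5.1, (T1) and (A2), for large $u$ and $R$,
$$|p-ku|\le CR^{k-\delta}+CR^{-\delta}\sqrt{p^2+q^2}. \tag{7}$$
Also $u\le C(1+R)^k$ everywhere.

**Step 1: separation persists.** Let $\Omega$ be the open set defined by (3). If $C_0$ is large, then $u$ and $R$ are large on $\Omega$, and (7) gives
$$R\|g\|\ge(k-\delta/2)u\ge u/2\qquad\text{on }\Omega.$$
Along the flow, $\dot\theta=Lg$ for some $g\in\partial u(\theta)$, and $\dot u=L\|g\|^2$ almost everywhere by (T2). This is positive in $\Omega$. We may therefore use $u$ as an absolutely continuous time variable, with
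$$\frac{d\theta}{du}=\frac g{\|g\|^2},\qquad\frac{dt}{du}=\frac{e^u}{\|g\|^2}. \tag{8}$$
In particular, $|d\log(1+R)/du|\le1/((k-\delta/2)u)$. So both $u/(1+R)^{k-\delta}$ and $u/(1+R)^{k-\delta/2}$ are nondecreasing. The first fact shows that the flow stays in $\Omega$.

From now on constants may depend on the trajectory. The second fact gives $R^{k-\delta/2}\le Cu$. Then $\dot u\ge ce^{-u}u^{-2}$, so $u\to\infty$. With $\kappa=\delta/(2k)$, (7) becomes
$$|p-ku|\le Cu^{-\kappa}\sqrt{p^2+q^2}. \tag{9}$$

**Step 2: the margin and the rate.** Put $\gamma=u/R^k$ and $\alpha=q^2/(p^2+q^2)$. By (8) and (9),
$$\frac{d\log\gamma}{du}=\frac{q^2+p(p-ku)}{u(p^2+q^2)}=\frac\alpha u+O(u^{-1-\kappa}). \tag{10}$$
Since $\gamma$ is bounded above, $\int\alpha\,du/u<\infty$ and $\gamma\to\gamma^*\in(0,\infty)$.

Choose a positive function $\epsilon(u)\to0$ so slowly that $\int\alpha\,du/(\epsilon u)<\infty$. Let $E$ be the set of levels where $\alpha\ge\epsilon$, together with the null set where the flow equation fails. Then $\int_Edu/u<\infty$. By (9), as $u\to\infty$ outside $E$,
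$$\frac{Rg}{ku}-\varphi\longrightarrow0. \tag{11}$$

By (8), $dt/du\le Ce^uu^{2/k-2}$, and hence $t\le Ce^uu^{2/k-2}$. Outside $E$, (11) gives $dt/du\ge ce^uu^{-2}$. For fixed $\varepsilon\in(0,1)$, the set $E\cap[(1-\varepsilon)u,u]$ has measure $o(u)$, so $t\ge ce^{(1-\varepsilon)u}u^{-2}$ for large $u$. Thus $u/\log t\to1$, and (a) follows.

**Step 3: the direction converges.** Define
$$f(\theta)=\log(\gamma^*/\gamma(\theta))+u(\theta)^{-\kappa/2},\qquad\eta=q/u.$$
By (10), along the flow $f$ eventually decreases strictly to $0$, with $-df/du\ge\alpha/u$. Also
$$\Big\|\frac{d\varphi}{du}\Big\|=\frac q{p^2+q^2}.$$
Where $\eta<u^{-\kappa/4}$, this is at most $4u^{-1-\kappa/4}$, which is integrable. Elsewhere it is at most $\eta^{-1}(-df/du)$.

For a large constant $u_1$, consider the definable set and function
$$Y=\{(\theta,g):g\in\partial u(\theta),\ u\ge u_1,\ |\log(\gamma/\gamma^*)|\le1,\ \eta\ge u^{-\kappa/4}\},$$
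$$w(s)=\min\big(1,\ \inf\{\eta:(\theta,g)\in Y,\ f(\theta)=s\}\big).$$
From a late enough time on, the remaining length of $\varphi$ is at most $\int_0^{s_0}ds/w(s)$, for a small $s_0>0$. We show that this integral is finite.

This is clear if $w\ge\frac12$ near $0$. Otherwise $w<\frac12$ near $0$, and (T2) gives a definable curve $(\theta(s),g(s))\in Y$ with $f(\theta(s))=s$ and $\eta\le w(s)+s\le1$. For small $s$ the curve is $C^1$, and $R$, $u$ and the coordinates of $\varphi$ are monotone along it.

On this curve $u\asymp R^k$ and $q\le u$, so (7) gives $|p-ku|\le Cu^{1-\kappa}$. By the chain rule in (T2), almost everywhere,
$$(\log\gamma)'=\frac{p-ku}u(\log R)'+\frac{R\langle g_\perp,\varphi'\rangle}u.$$
Therefore
$$1=f'\le Cu^{-\kappa}|(\log R)'|+\eta\|\varphi'\|+u^{-1-\kappa/2}|u'|.$$
Dividing by $\eta\ge u^{-\kappa/4}$ yields
$$\frac1{w(s)+s}\le CR^{-k\kappa/2}|(\log R)'|+\|\varphi'\|+u^{-1-\kappa/4}|u'|.$$
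The right side is integrable near $0$, by monotonicity and because $R$ and $u$ are bounded away from zero. This rules out $w(s)<s$ for all small $s$. By definability, $w(s)\ge s$ for all small $s$, so $1/w\le2/(w+s)$ is integrable.

Thus $\varphi$ converges. Together with $\gamma\to\gamma^*$ and $u/\log t\to1$, this proves (b).

**Step 4: the limit trees.** By (b), $r_i/\log t\to\|F_i^\infty(\theta^*)\|$, so the rescaled distances are bounded. Their limit points are rooted tree metrics by Gromov's approximation. Finally, $\min_am_a=u+O(1)=(1+o(1))\log t$. This proves (c).

**Step 5: linear surjective encoders.** We first record a property of rooted tree metrics. For $S\in\mathcal S$, put $b_S=\sum_{S'\supseteq S}\ell_{S'}\ge\ell_S$. The product $(i|j)$ computed in $T$ is $(i|j)_T=\sum_{S'\ni i,j}\ell_{S'}$. So for $i_0\in S$,
$$(i|i_0)_T\ge b_S\quad(i\in S),\qquad(j|i_0)_T\le b_S-\ell_S\quad(j\notin S). \tag{12}$$

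For each of the finitely many shapes on which all margins can be positive, fix lengths $\ell'\ge0$ that make all margins at least one.

Take any $\theta$ with $u$ large, and a Gromov approximation $T$ of its points. The margins of $T$ are at least $u-C$. For a small constant $\varepsilon>0$, deleting the edges shorter than $\varepsilon u$ leaves all margins positive. Let $\mathcal S'$ be the remaining shape.

By (12), Lemma 5.2 applies to each $S\in\mathcal S'$, with $b=b_S-\varepsilon u/4$ and $\tau=\varepsilon u/2$. It gives a vector $V^S$. For $V=\sum_{S\in\mathcal S'}\ell'_SV^S$ and every $H\in\partial U(F(\theta))$,
$$\langle H,V\rangle\ge\sum_a\pi_a-O(e^{-\tau})\ge\tfrac12,\qquad\|V\|\le C(1+Re^{-\varepsilon u/2}).$$
Lift $V$ through a right inverse of $F$. This shows that, whenever $u$ exceeds a constant depending only on $F$ and the loss,
$$1/\|g\|\le C(1+Re^{-\varepsilon u/2})\qquad\text{for all }g\in\partial u(\theta).$$
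Choose $L_0$ accordingly. Once the flow has $L<L_0$, (8) gives $dR/du\le C(1+Re^{-\varepsilon u/2})$. Grönwall's inequality gives $R=O(u)$. Then $\|g\|$ is bounded below, so $u\to\infty$, and (3) eventually holds with $k=1$. $\square$

### C.2 Proof of Theorem 6.3

Take $E$ from Step 2 above, and a sequence of times with $u\notin E$ along which $d_{ij}/u\to T(i,j)$. All limits below are along subsequences of it.

By (A3)(i), homogeneity and (T1), eventually
$$g=u^{1-1/k}\tilde J^\top H,\qquad\tilde J\in\partial F(\theta/u^{1/k}),\qquad H\in\partial U(F(\theta)).$$
We have $\theta/u^{1/k}\to\theta^*$. Since $\partial F$ is locally bounded and has closed graph, we may assume that $\tilde J\to J\in\partial F(\theta^*)$. We may also assume that $\pi\to\pi^*$ and $\xi_i\to\xi_i^*$. By (A2), $\pi_a^*=0$ whenever $m_a(T)>1$. By (11),
$$\tilde J^\top H\longrightarrow k\theta^*/\|\theta^*\|^2. \tag{13}$$

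**Stretching an edge.** Let $S\in\mathcal S$. By (12), Lemma 5.2 eventually applies with $b=(b_S-\ell_S/4)u$ and $\tau=\ell_Su/2$. Since $r_i=O(u)$, the resulting vectors satisfy
$$V\to(\omega_{c(i)}\mathbf 1_{i\in S})_i,\qquad\langle H,V\rangle\to\sum_a\pi_a^*m_a(\chi_S). \tag{14}$$

**Rotating a group.** Fix a group $c$ and a skew-symmetric matrix $K$. Let $I=\{i:\xi_i^*=\omega_c\}$. This set consists of the group and possibly some labels of depth zero. Put $V_i=Kv_i/u$ for $i\in I$, and $V_i=0$ otherwise. Consider $h\in\partial D_{ij}(v)$.

- If both or neither of $i,j$ lie in $I$, then $\langle h,V\rangle=0$, because rotations are isometries.
- If exactly one lies in $I$ and $v_i\ne v_j$, then $\sigma_{ij}$ is bounded below and changes at rate $O(1/u)$. Lemma B.1 gives $\langle h,V\rangle=O(1/u)$.
- If exactly one lies in $I$ and $v_i=v_j$, then both vectors vanish, since their directions differ. So $V_i=V_j=0$.

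Hence
$$V\to(\rho_iK\omega_c\mathbf 1_{i\in I})_i,\qquad\langle H,V\rangle\to0. \tag{15}$$
As $K$ varies, $K\omega_c$ ranges over all vectors orthogonal to $\omega_c$.

If $\|H\|\to\infty$, then by (13)–(15) a limit of $H/\|H\|$ is a nonzero solution of the system in (A3)(ii). This is excluded, so we may assume that $H\to H^*$. Then (13)–(15) give (4), with
$$\zeta=\frac{\|\theta^*\|^2}kH^*,\qquad\lambda=\frac{\|\theta^*\|^2}k\pi^*.\qquad\square$$

### C.3 Proof of Theorem 6.5

Let $\mu\mathcal G$ denote the metric tree obtained by making each edge of $\mathcal G$ a segment of length $\mu$.

**Lemma C.1.** *Let $T$ be a rooted tree metric with $T(i,l)-T(i,j)\ge\mu>0$ for every path $i,j,l$ in $\mathcal G$. Then the edges of $T$ can be shortened, possibly to length zero, so that the result $T'$ is $\mu\mathcal G$ rooted at one of its points.*

*Proof.* Realize $T$ as a metric tree, and write $[i,j]$ for its geodesics. For a path $i,j,l$ in $\mathcal G$, the geodesics $[i,j]$ and $[j,l]$ overlap in a segment at $j$. By the hypothesis, applied in both directions, its length is
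$$\tfrac12\big(T(i,j)+T(j,l)-T(i,l)\big)\le\tfrac12\big(\min(T(i,j),T(j,l))-\mu\big).$$
Every edge $e=\{i,j\}$ of $\mathcal G$ lies on such a path, since $N\ge3$. So $T(i,j)\ge\mu$. Let $I_e$ be the open segment of length $\mu$ in the middle of $[i,j]$. The overlaps at its two ends miss $I_e$.

Given a path in $\mathcal G$, concatenate the geodesics of its edges and delete the overlaps. The result has no backtracking, so it is the geodesic between its endpoints. It crosses $I_e$ for each edge $e$ of the path, in the direction of the path. Consequently each point of $I_e$ separates $[N]$ exactly as $e$ does in $\mathcal G$.

Thus the segments $I_e$ are disjoint. Moreover, a geodesic $[i,j]$ contains $I_e$ if $e$ lies between $i$ and $j$ in $\mathcal G$, and misses $I_e$ otherwise. Giving length zero to everything outside the segments $I_e$ produces $\mu\mathcal G$. $\square$

Theorem 6.1 applies with $k=1$ and gives $L_{\mathcal G}=O(1/t)$. Every limit tree $T$ satisfies the hypothesis of Lemma C.1 with $\mu=1/\beta$. The shortened tree $T'$ still has all margins at least one. Every edge has a label below it, so either $T'=T$ or some depth strictly decreases.

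If $T$ is typical, Corollary 6.4 forces $T'=T$. Hence there is a point $z\in\mu\mathcal G$ with $\rho_i=\operatorname{dist}(z,i)$ for all $i$.

Now let $\hat T$ be any limit tree, and let $\hat z\in\mu\mathcal G$ be the root of $\hat T'$. Since $\hat T$ also has depths $\rho_i$,
$$\operatorname{dist}(\hat z,i)\le\operatorname{dist}(z,i)\qquad\text{for all }i.$$
If $\hat z\ne z$, extend the geodesic from $\hat z$ to $z$, if necessary, until it ends at a vertex. That vertex violates the inequality. So $\hat z=z$, no depth decreased, and $\hat T=\hat T'$. Every limit tree therefore restricts to $d_{\mathcal G}/\beta$ on $[N]$. $\square$

### C.4 Proof of Proposition 6.6

Write $L=L_{\mathcal G}$, and let $X(t)$ be the Riemannian flow. Suppose that $L\le t^{-\alpha}$ for all large $t$, with $\alpha>\beta/(\beta+2h)$. Label the ends of the two paths from $a$ by $1,2$, and those from $b$ by $3,4$. Put
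$$\Lambda=d_{13}+d_{24}-d_{12}-d_{34}.$$

At late times, Lemma C.1 applies to a Gromov approximation $T$ of $X(t)$, with $\mu=u/\beta-C$. In particular the points are distinct, so $L$ is smooth there.

In $T$, an edge contributes twice its length to $\Lambda$ if it separates $\{1,2\}$ from $\{3,4\}$. It contributes minus twice its length if it separates $\{1,3\}$ from $\{2,4\}$, and zero otherwise. By Lemma C.1, edges of the first kind have total length at least $\mu$. A tree cannot contain both kinds. Hence $\Lambda\ge2\mu-C\to\infty$.

Lemma C.1 also shows that the edges separating $1$ from $\{2,3,4\}$ have total length at least $h\mu$. So $\frac12(d_{12}+d_{13}-d_{23})\ge h\mu-C$. The gradient of $\Lambda$ in $x_1$ is the difference of the unit vectors from $x_1$ toward $x_2$ and toward $x_3$. By (2) with origin $x_1$, its norm is at most $Ce^{-h\mu}$. The other three points are symmetric, so
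$$\|\operatorname{grad}\Lambda\|\le CL^{h/\beta}.$$

Since $\int_t^{2t}\|\dot X\|^2\le L(t)$, the Cauchy–Schwarz inequality gives
$$\int_t^{2t}|\dot\Lambda|\le CL(t)^{h/\beta}\sqrt{tL(t)}\le Ct^{(1-\alpha(1+2h/\beta))/2}.$$
The exponent is negative. Summing over dyadic intervals shows that $\Lambda$ is bounded, a contradiction. $\square$
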